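# A short proof of the Luc–Penot theorem on recessive upper continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc and Penot proved that recessive upper continuity of set-valued maps from a metrizable space to normed spaces is preserved by unions and, under conditions of compactness and compatibility of the asymptotic cones, by intersections, products, linear images and sums. We give a short, self-contained proof based on a sequential test and one growth estimate. The same argument contains their separate theorem on sums and weakens one of their hypotheses. Their continuity criteria for asymptotic directions and their first theorem on marginal functions are also recovered.

*Key words and phrases.* Asymptotic cone, recessive upper continuity, cosmic continuity, marginal function.

## 1. Introduction

Asymptotic cones record the directions in which a set is unbounded. For nonconvex sets they were used by Debreu [4], and their calculus was developed by Dedieu [5], Luc [8] and others. Rockafellar and Wets [11, 12] studied their behavior under set convergence in finite dimensions. Luc and Penot [9] treated normed spaces. They introduced recessive upper continuity for this purpose, together with continuity notions for cone-valued maps that remain in use (see [2]).

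The paper [9] does not label any statement as its main theorem. We take this to be Theorem 4.7, the calculus of recessively upper continuous maps, together with its complement on sums, Theorem 4.10. These have the longest proofs in [9], and we know of no other proof of them in normed spaces. The proofs rely on formulas for asymptotic cones of images, a topological splitting of the space and three lemmas on neighborhoods of cones. They also need a separate boundedness argument for each set of hypotheses.

Our aim is to prove both theorems at full strength without this apparatus. A sequential test replaces the constructions of neighborhoods. The single estimate $\|x\|\le m(1+\|Lx\|)$ replaces all the boundedness arguments. Both criteria for linear images and both criteria for sums then become instances of one proposition.

The ingredients have a history. The test is a version for cones of a classical property of upper semicontinuous maps, associated with Choquet [3] and with Dolecki and Rolewicz [6]; see also [1, 7]. The estimate comes from the usual normalization argument of asymptotic analysis [4, 5, 12], and it is akin to the expanding property in [9, Section 2] and [10]. The approximation in Lemma 3.2 ii) and the view of a sum as a linear image of a product already occur in [9]. Our contribution is the reduction of the whole calculus to these few steps. No result of the cited works is used in the proofs.

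Section 2 contains the test. Section 3 applies it to asymptotic directions and recovers Theorems 3.4, 3.5 and 3.7 of [9]. Section 4 proves the main theorem, and Section 5 recovers Theorem 5.1 of [9] on marginal functions. A reader interested only in the main theorem needs Lemmas 2.1, 2.2 and 3.2 before turning to Section 4.

## 2. Continuity of cone-valued maps

Let $\Omega$ be a metrizable space and $X,Y$ real normed spaces, not necessarily complete. The closed unit ball of $X$ is $B_X$, and products carry the max norm. We fix $w_0\in\Omega$ and write $W_n$ for the open ball of center $w_0$ and radius $1/n$ in a compatible metric. All continuity properties are understood at $w_0$.

A *cone* is a set stable under multiplication by positive scalars. A closed cone $C\subseteq X$ is locally compact exactly when $C\cap B_X$ is compact. A *cluster point* of a sequence is the limit of a subsequence. For a set-valued map $R$ from $\Omega$ to $X$ we put $R(W)=\bigcup_{w\in W}R(w)$ and use the terminology of [9].

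a) $R$ is *upper* (resp. *lower*) *continuous* if every open set that contains (resp. meets) $R(w_0)$ also contains (resp. meets) $R(w)$ for $w$ near $w_0$.

b) $R$ is *closed* if $w_n\to w_0$, $x_n\in R(w_n)$ and $x_n\to x$ imply $x\in R(w_0)$.

c) $R$ is *upper hemicontinuous* if for each $\varepsilon>0$ one has $R(W_n)\subseteq R(w_0)+\varepsilon B_X$ for some $n$.

d) A cone-valued map $R$ is *cosmically upper continuous* if $w\mapsto R(w)\cap B_X$ is upper continuous. It is *conically upper continuous* if for each $\varepsilon>0$ one has $R(W_n)\subseteq C_\varepsilon(R(w_0))$ for some $n$, where $C_\varepsilon(C)=\{x: d(x,C)<\varepsilon\|x\|\}\cup\{0\}$.

Given cones $K_1\supseteq K_2\supseteq\cdots$ and a cone $C$ in $X$, we write
$$K_n\rightsquigarrow C$$
if every open set containing $C\cap B_X$ contains $K_n\cap B_X$ for some $n$. This relation persists when the $K_n$ are made smaller or $C$ is made larger. Since the $K_n$ decrease, the condition "$v_n\in K_n$ for all $n$" passes to subsequences. We use both facts freely.

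**Lemma 2.1.** *One has $K_n\rightsquigarrow C$ if and only if every bounded sequence with $v_n\in K_n\setminus C$ for all $n$ has a cluster point in $C$.*

*Proof.* Suppose such a sequence has no cluster point in $C$. After rescaling, it lies in $B_X$. The closure $F$ of the set of its terms misses $C$. So the open set $X\setminus F$ contains $C\cap B_X$ but contains no $K_n\cap B_X$.

Conversely, suppose an open set $U\supseteq C\cap B_X$ contains no $K_n\cap B_X$. Choose $v_n\in (K_n\cap B_X)\setminus U$. The terms and the cluster points of this sequence lie in the closed set $B_X\setminus U$, which misses $C$. □

**Lemma 2.2.** *Let $K_n\rightsquigarrow C$ and $K'_n\rightsquigarrow C'$, the cones being in the same space in iii) and iv). Then:*

i) *$\bigcap_nK_n\subseteq C$;*

ii) *if $C$ is closed and locally compact, every bounded sequence with $v_n\in K_n$ has a cluster point in $C$;*

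iii) *$K_n\cup K'_n\rightsquigarrow C\cup C'$;*

iv) *$K_n\cap K_n'\rightsquigarrow C\cap C'$ if all $K_n$ and $K_n'$ are closed;*

v) *$K_n\times K'_n\rightsquigarrow C\times C'$ if $C$ and $C'$ are closed and locally compact.*

*Proof.* For i), apply Lemma 2.1 to constant sequences. In ii), either a subsequence lies in $C$ and local compactness applies, or a subsequence lies outside $C$ and Lemma 2.1 applies. Assertion iii) is immediate from the definition.

For iv), let $v_n\in (K_n\cap K'_n)\setminus(C\cap C')$ be bounded. By symmetry we may assume that a subsequence lies outside $C$. It has a cluster point in $C$. This point belongs to every closed set $K_n'$, hence to $C'$ by i).

For v), apply ii) to the two coordinates in turn and use Lemma 2.1. □

## 3. Convergence of asymptotic directions

The *asymptotic cone* $\operatorname{Rec}(A)$ of $A\subseteq X$ is the set of limits of sequences $t_kx_k$ with $x_k\in A$ and $t_k\to0^+$. In particular $\operatorname{Rec}(\emptyset)=\emptyset$. It is a closed cone, being equal to $\bigcap_{\varepsilon>0}\operatorname{cl}((0,\varepsilon]A)$, and it increases with $A$. For a continuous linear map $L$, the definition gives at once
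$$
\begin{gathered}
\operatorname{Rec}(A\cup A')=\operatorname{Rec}(A)\cup\operatorname{Rec}(A'),\qquad
\operatorname{Rec}(A\times A')\subseteq\operatorname{Rec}(A)\times\operatorname{Rec}(A'),\\
L(\operatorname{Rec}(A))\subseteq\operatorname{Rec}(L(A)).
\end{gathered}\tag{1}
$$

For a set-valued map $M$ from $\Omega$ to $X$, put
$$R_M(w)=\operatorname{Rec}(M(w)),\qquad K_n(M)=\operatorname{Rec}(M(W_n)).$$
The cones $K_n(M)$ are closed and decreasing, and $R_M(W_n)\subseteq K_n(M)$. The following is Definition 3.1 of [9] in our notation.

**Definition 3.1.** The map $M$ is *recessively upper continuous* if $K_n(M)\rightsquigarrow R_M(w_0)$.

It is *recessively lower continuous* if, for each nonzero $v\in R_M(w_0)$ and each $\varepsilon>0$, the set $M(w)\cap C_\varepsilon(\mathbb R_+v)$ is unbounded for $w$ near $w_0$.

It is *asymptotically compact at $w_0$* if $x_n/\|x_n\|$ has a cluster point whenever $x_n\in M(w_n)$, $w_n\to w_0$ and $\|x_n\|\to\infty$. A set $A$ is *asymptotically compact* if the constant map with value $A$ is.

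We call $(t_nx_n)$ a *horizon sequence* of $M$ if $t_n\to0^+$ and $x_n\in M(w_n)$ for some $w_n\to w_0$. The limits of such sequences form the outer horizon limit of [11].

**Lemma 3.2.** *The following assertions hold.*

i) *Every cluster point of a horizon sequence of $M$ belongs to $\bigcap_nK_n(M)$.*

ii) *If $v_n\in K_n(M)$, there are $t_n\in(0,1/n)$ and $x_n\in M(W_n)$ with $\|t_nx_n-v_n\|<1/n$.*

iii) *Let $M$ be asymptotically compact at $w_0$. Then every bounded horizon sequence has a cluster point, and so does every bounded sequence with $v_n\in K_n(M)$. In particular, $R_M(w_0)$ is locally compact.*

*Proof.* Assertions i) and ii) follow from the definition of $\operatorname{Rec}(M(W_n))$.

For iii), let $z_n=t_nx_n$ be a bounded horizon sequence. If $(x_n)$ has a bounded subsequence, then $0$ is a cluster point of $(z_n)$. Otherwise $\|x_n\|\to\infty$, and $z_n=\|z_n\|\,(x_n/\|x_n\|)$ has a convergent subsequence. The statement on $(v_n)$ follows by ii). It applies to all sequences in the closed set $R_M(w_0)\cap B_X$, which is therefore compact. □

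The next three theorems are Theorems 3.4, 3.5 and 3.7 of [9]. They are not needed in Section 4. In all three we assume $M(w_0)\ne\emptyset$.

**Theorem 3.3.** *The map $R_M$ is closed under either of the following conditions:*

a) *$M$ is upper hemicontinuous;*

b) *$M$ is closed and is convex-valued near $w_0$, and either $M$ is lower continuous or its values near $w_0$ all meet a fixed compact set.*

*Proof.* If $w_k\to w_0$, a limit of vectors $v_k\in R_M(w_k)$ lies in every closed set $K_n(M)$. So it suffices to prove $\bigcap_nK_n(M)\subseteq R_M(w_0)$.

Under a), one has $M(W_m)\subseteq M(w_0)+B_X$ for some $m$, whence $K_m(M)\subseteq R_M(w_0)$.

Under b), let $v\in\bigcap_nK_n(M)$. By Lemma 3.2 ii), $v=\lim t_nx_n$ with $t_n\to0^+$, $x_n\in M(w_n)$ and $w_n\to w_0$. Along a subsequence there are points $a_n\in M(w_n)$ converging to some $a$. For $s>0$ and large $n$, the point $(1-st_n)a_n+st_nx_n$ belongs to $M(w_n)$, so its limit $a+sv$ belongs to $M(w_0)$. Dividing by $s$ and letting $s\to\infty$ gives $v\in R_M(w_0)$. □

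**Theorem 3.4.** i) *If $M$ is upper hemicontinuous, then $R_M$ is upper continuous.*

ii) *If $M$ is recessively lower continuous and has nonempty asymptotically compact values near $w_0$, then $R_M$ is lower continuous.*

Nonemptiness in ii) is implicit in [9], where asymptotic cones are defined for nonempty sets.

*Proof.* In case i) we have just seen that $R_M(W_m)\subseteq K_m(M)\subseteq R_M(w_0)$ for some $m$.

In case ii), $0\in R_M(w)$ for $w$ near $w_0$, so by homogeneity it suffices to approximate a unit vector $v\in R_M(w_0)$. Fix $\varepsilon>0$. For $w$ near $w_0$, normalize a sequence in $M(w)\cap C_\varepsilon(\mathbb R_+v)$ whose norms tend to infinity, and take a cluster point. This gives a unit vector $u\in R_M(w)$ with $\|u-tv\|\le\varepsilon$ for some $t\ge0$. Then $|1-t|\le\varepsilon$, so $\|u-v\|\le2\varepsilon$. □

**Theorem 3.5.** *The map $R_M$ is cosmically and conically upper continuous under either of the following conditions:*

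a) *$M$ is recessively upper continuous;*

b) *$M$ is asymptotically compact at $w_0$ and $R_M$ is closed.*

*Proof.* Put $C=R_M(w_0)$. Cosmic upper continuity means $R_M(W_n)\rightsquigarrow C$. Under a), this follows from $R_M(W_n)\subseteq K_n(M)$. Under b), a bounded sequence with $v_n\in R_M(W_n)$ has a cluster point by Lemma 3.2 iii). This point lies in $C$ by closedness, so Lemma 2.1 applies.

Finally, the open set $C_\varepsilon(C)\cup\operatorname{int}B_X$ contains $C\cap B_X$. Hence for some $n$ all unit vectors of $R_M(W_n)$ lie in $C_\varepsilon(C)$, and so $R_M(W_n)\subseteq C_\varepsilon(C)$. □

## 4. Operations on set-valued maps

Let $M,M_1,M_2$ be set-valued maps from $\Omega$ to $X$, let $N$ be a set-valued map from $\Omega$ to $Y$, and let $L:X\to Y$ be continuous and linear. Operations on set-valued maps are taken pointwise.

The following proposition handles all linear images and sums. The cone $C$ in it need not be $R_M(w_0)$.

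**Proposition 4.1.** *Let $K_n(M)\rightsquigarrow C$, where $C\cap\operatorname{Ker}L\subseteq\{0\}$. Assume one of the following conditions:*

(A) *every bounded horizon sequence of $M$ has a cluster point;*

(B) *for some neighborhood $W$ of $w_0$, every bounded sequence $(t_kx_k)$ with $t_k\to0^+$ and $x_k\in M(W)$ has a cluster point, provided its image under $L$ converges.*

*Then $K_n(L\circ M)\rightsquigarrow L(C)$.*

*Proof.* We first show that, for some $m$,
$$\|x\|\le m(1+\|Lx\|)\qquad\text{for all }x\in M(W_m).\tag{2}$$
If not, choose $x_n\in M(W_n)$ with $\|x_n\|>n(1+\|Lx_n\|)$. Then $x_n/\|x_n\|$ is a horizon sequence of unit vectors whose image under $L$ tends to $0$. By (A) or (B) it has a cluster point. This is a unit vector in $\operatorname{Ker}L$, and it lies in $\bigcap_nK_n(M)\subseteq C$, a contradiction. Thus (2) holds. In case (B) we increase $m$ so that $W_m\subseteq W$.

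To apply Lemma 2.1, take a bounded sequence $y_n\in K_n(L\circ M)\setminus L(C)$. It suffices to find a sequence $(u_n)_{n\ge m}$ that has a cluster point $u\in C$ and satisfies $Lu_n-y_n\to0$. Indeed, $Lu$ is then a cluster point of $(y_n)$ in $L(C)$.

In case (A), Lemma 3.2 ii) applied to $L\circ M$ gives $u_n=t_nx_n$ with $0<t_n<1/n$, $x_n\in M(W_n)$ and $\|Lu_n-y_n\|<1/n$. By (2), $\|u_n\|\le m(t_n+\|Lu_n\|)$. So $(u_n)$ is a bounded horizon sequence. It has a cluster point, which lies in $\bigcap_nK_n(M)\subseteq C$.

In case (B), fix $n\ge m$ and write $y_n=\lim_kL(t_kx_k)$ with $t_k\to0^+$ and $x_k\in M(W_n)$. By (2), $\limsup_k\|t_kx_k\|\le m\|y_n\|$. Hence $(t_kx_k)$ has a cluster point $u_n$, and
$$u_n\in K_n(M),\qquad Lu_n=y_n,\qquad\|u_n\|\le m\|y_n\|.$$
Since $y_n\notin L(C)$, we have $u_n\notin C$. By Lemma 2.1 the bounded sequence $(u_n)$ has a cluster point in $C$. □

**Theorem 4.2 (main theorem).** *Let $M,M_1,M_2,N$ be recessively upper continuous at $w_0$, and put $C_i=R_{M_i}(w_0)$. Then the following maps are recessively upper continuous at $w_0$:*

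i) *$M_1\cup M_2$;*

ii) *$M_1\cap M_2$, if $R_{M_1\cap M_2}(w_0)=C_1\cap C_2$;*

iii) *$M\times N$, if $R_{M\times N}(w_0)=R_M(w_0)\times R_N(w_0)$ and both factors are locally compact;*

iv) *$L\circ M$, if $\operatorname{Ker}L\cap R_M(w_0)=\{0\}$ and one of the following holds:*

  a) *$L$ is open and has a finite dimensional kernel;*

  b) *$M$ is asymptotically compact at $w_0$;*

v) *$M_1+M_2$, if $C_1\cap-C_2=\{0\}$, $C_1+C_2\subseteq R_{M_1+M_2}(w_0)$ and one of the following holds:*

  c) *$M_1$ and $M_2$ are asymptotically compact at $w_0$;*

  d) *$M_1(W)$ is asymptotically compact for some neighborhood $W$ of $w_0$, and $C_2$ is locally compact.*

*Proof.* By (1) and the monotonicity of $\operatorname{Rec}$,
$$
\begin{aligned}
K_n(M_1\cup M_2)&=K_n(M_1)\cup K_n(M_2),\\
K_n(M_1\cap M_2)&\subseteq K_n(M_1)\cap K_n(M_2),\\
K_n(M\times N)&\subseteq K_n(M)\times K_n(N).
\end{aligned}
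$$
Also $R_{M_1\cup M_2}(w_0)=C_1\cup C_2$. So i), ii) and iii) follow from Lemma 2.2 iii), iv) and v).

For iv), one has $L(R_M(w_0))\subseteq R_{L\circ M}(w_0)$ by (1). It is therefore enough to apply Proposition 4.1 with $C=R_M(w_0)$. Condition b) gives (A) by Lemma 3.2 iii).

Condition a) gives (B). Indeed, let $(z_k)$ be any bounded sequence with $Lz_k\to y$. An open linear map is onto, and there is $\rho>0$ such that each $y'\in Y$ has a preimage of norm at most $\rho\|y'\|$. Choose $e$ with $Le=y$, and $e_k\to0$ with $Le_k=Lz_k-y$. Then $z_k-e-e_k$ is a bounded sequence in the finite dimensional space $\operatorname{Ker}L$. So it has a cluster point, and hence so does $(z_k)$.

For v), note that $C_1$ and $C_2$ are locally compact by Lemma 3.2 iii); in case d), use that the subset $M_1(w_0)$ of $M_1(W)$ is asymptotically compact. By Lemma 2.2 v),
$$K_n(M_1\times M_2)\rightsquigarrow C_1\times C_2.$$
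The kernel of the addition map $S(a,b)=a+b$ meets $C_1\times C_2$ only at $0$. We check that Proposition 4.1 applies to $M_1\times M_2$ and $S$.

Under c), Lemma 3.2 iii), applied to each coordinate in turn, gives (A). Under d), consider a sequence as in (B). Its first coordinate converges along a subsequence, by Lemma 3.2 iii) for the constant map with value $M_1(W)$. The sum of the coordinates converges, so the second coordinate converges along the same subsequence. This gives (B).

In both cases $K_n(M_1+M_2)\rightsquigarrow C_1+C_2$, and $C_1+C_2\subseteq R_{M_1+M_2}(w_0)$. □

Let us compare this statement with those of [9]. Assertions i)–iv) are assertions i)–iv) of [9, Theorem 4.7].

Assertion v) of that theorem is our case c), with the hypothesis $C_1\times C_2\subseteq R_{M_1\times M_2}(w_0)$. Applying $S$ and (1), we see that this hypothesis implies our inclusion $C_1+C_2\subseteq R_{M_1+M_2}(w_0)$. It is strictly stronger. If $M_1$ and $M_2$ have the constant value $A=\{3^n:n\ge1\}\subseteq\mathbb R$, then $\operatorname{Rec}(A)=\operatorname{Rec}(A+A)=\mathbb R_+$, whereas $(1,2)\notin\operatorname{Rec}(A\times A)$.

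Theorem 4.10 of [9] is our case d), with the hypothesis that $M_2(w_0)$ is asymptotically compact. By Lemma 3.2 iii), this implies that $C_2$ is locally compact.

One might hope to merge c) and d) by asking only that $M_1$ be asymptotically compact at $w_0$ and that $C_2$ be locally compact. This fails. Let $\Omega=\{0\}\cup\{1/n:n\ge1\}$ and $w_0=0$, and let $e,f_1,f_2,\dots,g_1,g_2,\dots$ be orthonormal in $\ell^2$. Define
$$
\begin{aligned}
M_1(0)&=\mathbb R_+e,& M_1(1/n)&=\{k(e+f_k/n):k=1,2,\dots\},\\
M_2(0)&=\{0\},& M_2(1/n)&=\{k(g_n-f_k/n):k=1,2,\dots\}.
\end{aligned}
$$
Then $M_1$ is asymptotically compact at $0$, and $K_n(M_1)=\mathbb R_+e$ because $f_k\to0$ weakly.

A nonzero element of $K_n(M_2)$ would give a convergent sequence $g_{n_j}-f_{k_j}/n_j$ with $k_j\to\infty$. Its first component forces $n_j$ to be eventually constant, and then its second component cannot converge. So $K_n(M_2)=\{0\}$.

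Thus both maps are recessively upper continuous, and the two conditions on $C_1,C_2$ at the start of v) hold. However, the vectors $e+g_{n+1}\in K_n(M_1+M_2)$ lie outside $R_{M_1+M_2}(0)=\mathbb R_+e$ and have no cluster point. By Lemma 2.1 the sum is not recessively upper continuous.

## 5. Marginal functions

Let $f:\Omega\times X\to\mathbb R\cup\{+\infty\}$ be continuous, and put $\varphi(w)=\inf_{x\in M(w)}f(w,x)$. Let $f^M_\infty(w_0,v)$ be the infimum of the limits in $[-\infty,+\infty]$ of sequences $t_nf(w_n,x_n)$, where $t_n\to0^+$, $w_n\to w_0$, $x_n\in M(w_n)$ and $t_nx_n\to v$. The same normalization gives Theorem 5.1 of [9].

**Theorem 5.1.** *Let $M(w_0)\neq\emptyset$, and assume that:*

i) *for some neighborhood $W$ of $w_0$, the bounded subsets of $M(W)$ are relatively compact;*

ii) *$M$ is closed, lower continuous, recessively upper continuous and asymptotically compact at $w_0$;*

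iii) *$f^M_\infty(w_0,v)>0$ for every nonzero $v\in R_M(w_0)$.*

*Then $\varphi$ is continuous at $w_0$, and the infimum defining $\varphi(w_0)$ is attained.*

*Proof.* Let $w_n\to w_0$ and $x_n\in M(w_n)$, with $f(w_n,x_n)$ bounded above. If $(x_n)$ were unbounded, a subsequence of $x_n/\|x_n\|$ would be a horizon sequence converging to a unit vector $v$. We would have $v\in R_M(w_0)$ by Lemmas 3.2 i) and 2.2 i), and $f^M_\infty(w_0,v)\le0$, contrary to iii). So $(x_n)$ is bounded. By i) and the closedness of $M$, it has a cluster point in $M(w_0)$.

Applied to a minimizing sequence with $w_n=w_0$, this proves attainment when $\varphi(w_0)<+\infty$. The other case is trivial.

Next, let $c\in\mathbb R$ and $w_n\to w_0$ with $\varphi(w_n)<c$. Choose $x_n\in M(w_n)$ with $f(w_n,x_n)<c$. A cluster point of $(x_n)$ shows that $\varphi(w_0)\le c$, so $\varphi$ is lower semicontinuous at $w_0$.

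Finally, let $a\in M(w_0)$ and $w_n\to w_0$. Lower continuity gives points $a_n\in M(w_n)$, for large $n$, with $a_n\to a$. Hence $\limsup\varphi(w_n)\le f(w_0,a)$. Taking the infimum over $a$ gives upper semicontinuity. □

## 6. Conclusion

The calculus of recessive upper continuity rests on Lemma 2.1 and estimate (2). The two kinds of hypotheses in [9] differ only in how an asymptotic direction of the image is lifted: approximately under (A), exactly under (B). The example of Section 4 shows that the natural common weakening of the two hypotheses on sums is insufficient. We have not reconsidered the remaining results of [9], in particular the calculus of cosmic and conic continuity and the applications to quasiconvex functions.
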